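# On the Capacity of Insertion Channels with Arbitrary Stationary Memory for Small Insertion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary channels that insert fair random bits at a small average rate $\alpha$. The insertion pattern is independent of the input, but may otherwise be any stationary process. We prove that Bernoulli$(1/2)$ inputs come within $O(\alpha^{3/2}\log^{5/2}(1/\alpha))$ of the information capacity, uniformly over all such processes. The exponent $3/2$ is optimal: for every small $\alpha$ there is a finite-state insertion process on which these inputs lose at least a constant times $\alpha^{3/2}$. For two-state Markov insertions with a fixed mean burst length, we obtain the capacity through its linear term. For independent insertions we determine it through the quadratic term, which corrects the linear coefficient given by Tegin and Duman.

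## I. Introduction

Insertions and deletions occur in DNA storage and in recording systems, where they often come in correlated groups. Dobrushin [1] showed that the capacity of a channel with memoryless synchronization errors is a limit of maximized mutual informations. Morozov and Duman [2] extended this to errors driven by an ergodic finite-state Markov chain. These limits are hard to evaluate, and much of the literature concerns bounds, such as [3], [4]. A survey is given in [5].

More is known when errors are rare. Kalai, Mitzenmacher and Sudan [6] found the leading loss of the deletion channel, and Kanoria and Montanari [7] expanded its capacity to second order. Ma, Ramchandran and Tse [8] expanded the uniform-input rate for Markov bursts of deletions and left the capacity open.

The closest work to ours is that of Tegin and Duman [9]. In their channel, each input bit is independently followed by a fair bit with probability $\alpha$. Their main theorem states that uniform inputs are optimal up to $O(\alpha^{3/2-\epsilon})$, and that the capacity is $1+\alpha\log\alpha+G_1\alpha$ to this accuracy.

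We remove the independence assumption and find the exact error exponent for the resulting class. Let $\mathbb A=(A_i)$ be a stationary process of nonnegative integers with mean $\alpha$, independent of the input. The channel inserts $A_i$ independent fair bits after the $i$-th input bit. We write:

- $C(\mathbb A)$ for the information capacity;
- $H(\mathbb A)$ for the entropy rate of $\mathbb A$;
- $\Phi(\mathbb A)$ for the entropy rate of $\mathbb A$ given a uniform input and its output.

Uniform inputs have rate $R(\mathbb A)=1-H(\mathbb A)+\Phi(\mathbb A)$. Put $\Lambda=\log(1/\alpha)$.

**Theorem 1.** *There are absolute constants $\alpha_0,K_1,K_2>0$ such that the following hold for $0<\alpha\le\alpha_0$.*

*(a) For every stationary insertion process of mean $\alpha$,*
$$C(\mathbb A)=1-H(\mathbb A)+\Phi(\mathbb A)+\Delta(\mathbb A),$$
*where $0\le\Phi(\mathbb A)\le2\alpha$ and $0\le\Delta(\mathbb A)\le K_1\alpha^{3/2}\Lambda^{5/2}$.*

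*(b) Some $\{0,1\}$-valued process of mean $\alpha$ has $\Delta(\mathbb A)\ge K_2\alpha^{3/2}$. It is a function of an ergodic finite-state Markov chain whose size depends on $\alpha$.*

Thus an error term $O(\alpha^{3/2-\epsilon})$ holds with no mixing assumption, and in this generality its exponent cannot be raised.

The expansion becomes explicit in the two standard models. Let
$$u(t)=t\log t,\qquad \kappa=\sum_{r\ge1}2^{-r-1}u(r)\approx1.2885.$$
For a two-sided sequence of fair bits, let $N_k$ count the $s\in\mathbb Z$ for which deleting positions $s,s+2,\dots,s+2k-2$ gives the same result as $s=0$. Put $\kappa_k=\mathbb E\log N_k$, so that $\kappa_1=\kappa$.

**Theorem 2.** *Fix $\rho\in[0,1)$. If $\mathbb A$ is the stationary Markov chain on $\{0,1\}$ with mean $\alpha$ and $\Pr(A_1=1|A_0=1)=\rho$, then as $\alpha\to0$,*
$$C(\mathbb A)=1+(1-\rho)\alpha\log\alpha+G(\rho)\alpha+O_\rho(\alpha^{3/2}\Lambda^{5/2}),$$
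$$G(\rho)=(1-\rho)\log\frac{1-\rho}{e}-h(\rho)+(1-\rho)^2\sum_{k\ge1}\rho^{k-1}\kappa_k .$$

**Theorem 3.** *If $\mathbb A$ is i.i.d. Bernoulli$(\alpha)$, then as $\alpha\to0$,*
$$C(\mathbb A)=1+\alpha\log\alpha+G_1\alpha+G_2\alpha^2+O(\alpha^3\Lambda^4).$$
*Here $G_1=\kappa-\log e\approx-0.1542$ and $G_2=\frac12\log e+\phi+\Gamma\approx-0.234$, with*
$$\phi=\sum_{r\ge1}2^{-r-1}\Big[\tfrac34(3-r)u(r)+u\big(\tbinom{r-1}{2}\big)\Big]-\sum_{r,s\ge1}2^{-r-s-1}\big[u(rs)-u(rs-1)\big],$$
$$\Gamma=\frac{\ln2}{4}\sum_{l\ge1}2^{-l}\Big(\tfrac12u(l+1)-\kappa l\Big)^2\approx0.086 .$$
*Moreover, $\Delta(\mathbb A)=\Gamma\alpha^2+O(\alpha^3\Lambda^4)$.*

The linear coefficient stated in [9] equals $\frac32\kappa-\log e\approx0.4901$, which by Theorem 3 is too large by $\kappa/2$. The double sum in that coefficient equals $\kappa$ and is derived there as a contribution per input run. Multiplying it by the density of runs, $1/2$, gives our value.

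Section II collects the tools, and Section III decomposes the mutual information. Sections IV and V prove the two parts of Theorem 1. Section VI proves Theorems 2 and 3, and Section VII concludes.

*Notation:* Logarithms are binary, $h$ is the binary entropy function, and $u(0)=0$. We always take $\alpha$ sufficiently small. Constants in $O(\cdot)$ are absolute unless stated otherwise. The symbols $o(1)$ and $o(n)$ refer to $n\to\infty$ for a fixed channel.

## II. Preliminaries

Let $X\in\{0,1\}^n$ be the input, $A=A_1^n$ the insertion pattern, and $Y$ the output. The bit $X_i$ lands at output position
$$T_i=i+\sum_{j<i}A_j .$$
We reserve $U$ for a uniform input and $Y_U$ for its output. Define
$$C(\mathbb A)=\limsup_n\frac1n\max_{P_X}I(X;Y),\qquad \Phi_n=H(A|U,Y_U),\qquad\Phi(\mathbb A)=\lim_n\frac{\Phi_n}{n}.$$
The last limit exists. Indeed, revealing the output lengths of blocks of $m$ inputs gives $\limsup_n\Phi_n/n\le(\Phi_m+O(\log m))/m$.

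When $\mathbb A$ is a function of an irreducible aperiodic finite Markov chain, $C(\mathbb A)$ is the operational capacity [2]. This covers Theorems 1(b), 2 and 3. For any ergodic $\mathbb A$, Lemma 4 and Fano's inequality place the operational capacity in $[R(\mathbb A),C(\mathbb A)]$, so Theorem 1(a) applies to it too. For i.i.d. $\mathbb A$, the capacity is also the supremum of $I(\mathbb X)=\lim I(X;Y)/n$ over stationary ergodic inputs $\mathbb X$ [1].

We use three standard facts.

**(F1)** Nonnegative integer variables $Z_1,\dots,Z_m$ with $\mathbb E\sum Z_i\le s$ have joint entropy at most $s\log(e(1+m/s))$, by comparison with geometric variables. In particular, $H(A)=O(\alpha\Lambda n)$.

**(F2)** A random subset $\mathcal L$ of an $m$-element set has $H(\mathcal L)\le\mathbb E|\mathcal L|\log(1/p)+2mp$ for $0<p\le1/2$, by comparison with Bernoulli$(p)$ variables.

**(F3)** (Marton [10].) Any $X\in\{0,1\}^n$ can be coupled with $U$ so that their expected Hamming distance is at most $\sqrt{\frac{\ln 2}{2}\,n\,(n-H(X))}$.

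Throughout, $M$ is the power of two in $[\alpha^{-2},2\alpha^{-2})$, and $\ell=12\log M=\Theta(\Lambda)$.

## III. Decomposing the Rate

Define the output deficiency
$$D=\mathbb E|Y|-H\big(Y\,\big|\,|Y|\big)\ge0.$$
Since $H(Y|A)=H(X)+\alpha n$, we have
$$D\le n-H(X).\tag{1}$$
In particular, $D=0$ for uniform input. Comparing any input with the uniform one gives
$$I(X;Y)-I(U;Y_U)=H(Y_U|U)-H(Y|X)-D.\tag{2}$$
The inserted bits are fair, so $H(Y|X)=H(A)-H(A|X,Y)+\alpha n$. As $H(|Y|)=O(\log n)$, it follows that
$$I(X;Y)=n-H(A)+H(A|X,Y)-D+o(n).\tag{3}$$
Hence $I(U;Y_U)/n\to R(\mathbb A)$, and $\Delta=C-R\ge0$.

An input can therefore gain by making the insertion pattern more ambiguous, but it pays for any structure that remains visible in the output.

## IV. Capacity Approximation for Stationary Insertions

### A. Bounding $H(A|U,Y_U)$

**Lemma 1.** $\Phi(\mathbb A)\le2\alpha$.

*Proof.* We describe the pattern relative to a greedy matching. Write $Y=Y_U$. Let $p_1<\dots<p_k$ be the output positions of the inserted bits, and put $p_0=0$. Let $q_j$ be the first $t>p_{j-1}$ for which $t-j+1>n$ or $Y_t\ne U_{t-j+1}$. Then $q_j\ge p_j$, and $q_j$ is determined by $(U,Y,p_{j-1})$.

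Given $A$, the word $Y$ is uniform. For $t\ge p_j$, the bit $U_{t-j+1}$ occupies an output position larger than $t$. The equations $Y_t=U_{t-j+1}$ for these $t$ are therefore linearly independent, and $\mathbb E[q_j-p_j|A]\le1$. Writing each $q_j-p_j$ in unary describes $A$, given $(U,Y)$, in at most $2\alpha n$ bits on average. ∎

### B. Bounding $H(T_S|X,S,Y)$

An input bit can usually be located by searching the output for the word around it. The search fails only near an insertion or when the word is repeated. Repeated words make the output compressible, as in Lempel–Ziv coding, so their cost can be charged to $D$.

**Lemma 2.** *Let $S\subseteq\{1,\dots,n\}$ be random, with $(X,S)$ independent of $A$ and of the inserted bits. Then $T_S=(T_i)_{i\in S}$ satisfies*
$$H(T_S|X,S,Y)\le \tfrac15D+O\big(\alpha\Lambda^2\,\mathbb E|S|+\alpha^2\Lambda n\big)+o(n).$$

*Proof.* Divide the input into *cells* of length $\ell$ and the output into *pages* of length $M$. A cell is *clean* if it has full length and $A$ vanishes on it. A clean cell starting at $i$ appears intact in $Y$ starting at $T_i$. Call it *repeated* if the same word also starts at some $t<T_i$ on the same page.

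Let $\mathcal L$ contain one pair $(T_i,T_i-t)$ for each repeated cell, with $t$ minimal. Clean cells occupy disjoint output intervals. Thus $Y$ can be rebuilt from left to right from $|Y|$, $\mathcal L$ and the $|Y|-\ell|\mathcal L|$ bits outside the repeated cells. Applying (F2) with $p=M^{-2}$, conditionally on $|Y|$, gives
$$H\big(Y\,\big|\,|Y|\big)\le\mathbb E|Y|-\ell\,\mathbb E|\mathcal L|+2\log M\,\mathbb E|\mathcal L|+4n/M .$$
Equivalently,
$$10\log M\;\mathbb E|\mathcal L|\le D+4n/M.\tag{4}$$

Now reveal two things. The first is the sequence $J$ of page numbers of $T_1,\dots,T_n$. Its increments have total mean at most $2n/M$, so $H(J)=O(\alpha^2\Lambda n)$ by (F1).

The second is the set $\mathcal L'$ of pairs $(i,T_i\bmod M)$, where $i$ either starts a repeated cell or is an element of $S$ in an unclean cell. Since $S$ is independent of $A$,
$$\mathbb E|\mathcal L'|\le\mathbb E|\mathcal L|+\alpha\ell\,\mathbb E|S|+\ell .$$
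By (F2), $H(\mathcal L')\le2\log M\,\mathbb E|\mathcal L'|+2n/M$.

These data and $(X,S,Y)$ determine $T_S$. If $i\in S$ is listed in $\mathcal L'$, then $T_i$ is known. Otherwise its cell is clean, and it suffices to locate the start of that cell. That start is either listed, or is the first place on its page where the cell's word begins. Adding the two entropies and using (4) proves the lemma. ∎

### C. Converse

The use of a transportation inequality to compare entropies is in the spirit of [11].

**Lemma 3 (Converse).** $\Delta(\mathbb A)=O(\alpha^{3/2}\Lambda^{5/2})$.

*Proof.* Let $X$ maximize $I(X;Y)$. Then
$$H(X)\ge I(U;Y_U)\ge I(U;Y_U|A)-H(A)=n-H(A).$$
By (F1) and (F3), we can couple $X$ and $U$ so that $S=\{i:X_i\ne U_i\}$ has $\mathbb E|S|=O(n\sqrt{\alpha\Lambda})$.

Send both words through the channel with the same pattern and the same inserted bits, chosen independently of $(X,U)$. Then $Y_U$ is $Y$ with the positions $T_S$ flipped. Therefore
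$$H(Y_U|U)=H(Y_U|X,U)\le H(Y|X)+H(T_S|X,S,Y).$$
By (2) and Lemma 2,
$$I(X;Y)-I(U;Y_U)\le-\tfrac45D+O(\alpha^{3/2}\Lambda^{5/2}n)+o(n).\qquad∎$$

Lemmas 1 and 3 prove Theorem 1(a).

*Remark.* The converse also permits deletions. Let $A_i=-1$ delete $X_i$, and put $\alpha=\mathbb E|A_0|$. Identity (2) and the bound $H(A)=O(\alpha\Lambda n)$ still hold. Two changes are needed: each entry of $\mathcal L'$ also records whether $A_i=-1$, and the lower bound on $H(X)$ loses $\alpha n$. Hence the uniform-input expansion for Markov deletion bursts in [8, Eq. (2.2)] is also the capacity, up to $O(\alpha^{3/2}\Lambda^{5/2})$.

### D. Achievability

**Lemma 4 (Achievability).** *If $\mathbb A$ is ergodic, every rate below $R=R(\mathbb A)$ is achievable.*

*Proof.* We use a randomized form of the segmentation in [1]. Run the channel on a two-sided uniform input, and mark input positions independently with probability $\varepsilon$. For marked $i$, let $Z_i$ be the output of the positions after the previous mark up to $i$. For unmarked $i$, let $Z_i$ be blank.

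The process $(U_i,Z_i)$ is stationary and ergodic, and has finite entropy. By the Shannon–McMillan theorem, $1+\frac1n\log\Pr(U|Z_1^n)$ converges in probability to $\lim I(U;Z_1^n)/n$. This limit is at least $R$, because $Y_U$ differs from the concatenation of $Z_1^n$ only by a prefix and a suffix of bounded mean length.

From $Y_U$, the decoder forms a list of candidates for $Z_1^n$. It enumerates at most $2\varepsilon n$ marks, as many output cuts, and a prefix of at most $\varepsilon n$ bits. With probability tending to one, the list contains $Z_1^n$ and has size at most $2^{\eta n}$, where $\eta\to0$ as $\varepsilon\to0$. A larger list is declared an error.

The decoder accepts $x$ if $\Pr(x|z)\ge2^{n(R-\eta-1)}$ for some listed $z$. The transmitted word is accepted with probability tending to one. An independent uniform word is accepted with probability at most $2^{-n(R-2\eta)}$. Random coding finishes the proof. ∎

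## V. Optimality of the Exponent 3/2

A bias $\delta$ in the input can add ambiguity of order $\alpha\delta$ per bit, and it normally costs order $\delta^2$ in $D/n$. We construct a useful bias of order $\sqrt\alpha$ that the random drift of the channel hides from the output.

Let $\zeta_i,\xi_i$ be i.i.d. Bernoulli$(\lambda)$, and set
$$A_i=\zeta_i\oplus\xi_i\oplus\xi_{i-M}\oplus\xi_{i-2M}\oplus\xi_{i-3M}.$$
Choose $\lambda\sim\alpha/5$ so that $\mathbb EA_i=\alpha$. This process is a function of the irreducible aperiodic chain $(\zeta_i,\xi_{i-3M}^{i})$.

The input $X$ consists of independent frames of length $4M$, where $4M$ divides $n$. Each frame has law
$$2^{-4M}\prod_{j<M,\ j\text{ odd}}\big(1+\delta\chi_j(x)\big),\qquad \chi_j(x)=\prod_{r=0}^{3}(-1)^{x_{j+rM}+x_{j+1+rM}}.\tag{5}$$
The characters $\chi_j$ involve disjoint sets of eight coordinates.

### A. Calculation of the deficiency

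The following second-moment argument is the one used for directed polymers in transient dimensions [12].

**Lemma 5.** *There is an absolute constant $K_3\ge1$ such that $\delta^2=\lambda/(2K_3)$ gives $D=O(\alpha^2\Lambda n)$.*

*Proof.* Given $\xi$, the outputs of different frames are independent. Pad the output of a frame with fair bits to a word $\tilde Y$ of length $8M$. Conditioning on $\xi$ and on all frame output lengths shows that $D$ is at most the sum, over frames, of
$$8M-H(\tilde Y|\xi)+\log(4M+1).$$

Fix $\xi$, and let $L$ be the density of $\tilde Y$ with respect to the uniform law. By Jensen's inequality, $8M-H(\tilde Y)\le\log\mathbb E_{\rm unif}L^2$. Also
$$L(y)=\mathbb E_A\prod_j\big(1+\delta\chi_j(y_{T_1},\dots,y_{T_{4M}})\big).$$

Expand $L^2$ using two conditionally independent copies $T,T'$. Consider the term indexed by $j_1<\dots<j_s$ and $j'_1<\dots<j'_{s'}$. It has nonzero uniform average only if its two sets of output positions coincide. Since $T$ and $T'$ are increasing, this forces $s=s'$ and $T_{j_k+rM}=T'_{j'_k+rM}$ for all $k,r$. In particular,
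$$T_{j_{k+1}+rM}-T_{j_k+rM}=T'_{j'_{k+1}+rM}-T'_{j'_k+rM}\qquad(k<s,\ 0\le r\le3).\tag{6}$$

Given $\xi$, the $A_i$ are independent Bernoulli variables of variance $\lambda(1-\lambda)$. The events (6) involve disjoint sets of variables, so they are independent. With $t=j_{k+1}-j_k$, Fourier inversion bounds the probability of each by
$$\beta_t=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\lambda(1-\lambda)\sin^2\tfrac\theta2\big)^{t/2}d\theta=O\big(\min\{1,(\lambda t)^{-1/2}\}\big).$$

Use this bound for $r=1,2,3$. For $r=0$, the events belonging to different values of $j'_{k+1}$ are disjoint. Summing over $(j_{k+1},j'_{k+1})$ therefore contributes a factor of at most $\sum_t\beta_t^3\le K_3/\lambda$. There are at most $M^2$ choices of $(j_1,j'_1)$, so
$$\mathbb E_{\rm unif}L^2\le1+M^2\delta^2\sum_{s\ge1}(K_3\delta^2/\lambda)^{s-1}\le1+2M^2 .$$
Each frame thus contributes $O(\log M)$ to $D$. ∎

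### B. Calculation of the ambiguity

Let $\omega=(\zeta_1^n,\xi_{1-3M}^n)$. As in Section III, $H(Y|X)=H(\omega)-H(\omega|X,Y)+\alpha n$. So (2) becomes
$$I(X;Y)-I(U;Y_U)=H(\omega|X,Y)-H(\omega|U,Y_U)-D.\tag{7}$$

View $\omega$ as a set of *points*. A *single* with index $i$ means $\zeta_i=1$, and has footprint $\{i\}$. A *quad* with index $i$ means $\xi_i=1$, and has footprint $\{i,i+M,i+2M,i+3M\}$.

A point with index $i$ is *isolated* if $4M<i\le n-4M$ and no other point has index within $10\ell$ of $i+rM$ for any $|r|\le4$. An isolated point causes an insertion at each position of its footprint.

An inserted bit *can slide by $s$* if it equals all $|s|$ input bits that it passes when moved by $s$ places. For an isolated point, let $N$ count the $|s|\le\ell$ by which all its inserted bits can slide. Put
$$\Psi(X)=\mathbb E\sum_{\text{isolated points}}\log N .$$

**Lemma 6.** *We have $H(\omega|X,Y)\ge\Psi(X)$ and $H(\omega|U,Y_U)\le\Psi(U)+O(\alpha^2\Lambda^2n)+o(n)$.*

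*Proof.* Sliding the isolated points independently gives $\prod N$ distinct configurations with the same posterior probability as $\omega$. That probability is thus at most $\prod N^{-1}$, which proves the first bound.

For the second, call a point *good* if it is isolated and no run of $U$ of length at least $\ell$ comes within $2\ell$ of its footprint. The remaining, *bad*, points number $O(\alpha^2\ell n)+o(n)$ on average. By (F2) with $p=\alpha^2$, revealing them costs $O(\alpha^2\Lambda^2n)+o(n)$.

Let $\omega'$ be compatible with $(U,Y_U)$ and have the same bad points as $\omega$. Consider the first position $j$ where the two insertion patterns differ. Say $\omega$ inserts a bit $b$ there; this insertion belongs to a good point. Let the next insertion of $\omega'$ be at $j+s$, with $s=\infty$ if there is none.

For the next $\min(s,10\ell)$ inputs, the two alignments differ by one place. Hence
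$$b=U_{j+1}=\dots=U_{j+\min(s,10\ell)} .$$
Goodness forces $s<\ell$. The insertion of $\omega'$ at $j+s$ is also good, since no bad footprint is that close to $j$. After it, the alignments agree again. Repeating this argument pairs the good insertions of $\omega$ with those of $\omega'$ by slides of length at most $\ell$.

Take two consecutive insertions of a good quad. Their partners belong to good points whose indices differ by $rM$, with $|r|\le4$, up to an error of $2\ell$. By isolation, these are the same point. So quads are paired with quads under a common shift, and singles with singles. There are therefore at most $\prod_{\text{good}}N$ possibilities for $\omega'$. ∎

**Lemma 7.** $\Psi(X)-\Psi(U)\ge 2^{-11}(3\log3-4)\lambda\delta n-O(\alpha^2\Lambda^2n)-o(n)$.

*Proof.* Away from the ends, an isolated point of a given type occurs at $i$ with probability $\lambda(1-O(\alpha\ell))$. This event is independent of the input and of the values of inserted bits. Under either input, each bit has conditional probability at most $3/4$ given the past, so run lengths have geometric tails. Within the stated error, we may thus replace the probability above by $\lambda$ and drop the restriction $|s|\le\ell$.

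For singles, put $V_i=X_i$ and $q=2$. For quads, put $V_i=(X_i,X_{i+M},X_{i+2M},X_{i+3M})$ and $q=16$. A run of $V$ of length $l$ has $l+1$ insertion sites. At each, the inserted symbol equals the symbol of the run with probability $1/q$, and then $N=l+1$. In all other cases $N=1$.

Let $w_j=u(j+2)-2u(j+1)+u(j)>0$. Then $u(l+1)=\sum_{j\ge0}w_j(l-j)_+$. Each type of point therefore contributes
$$\frac\lambda q\,\mathbb E\sum_{\text{runs of }V}u(l+1)=\frac\lambda q\sum_{j\ge0}w_j\sum_i\Pr(V_i=\dots=V_{i+j}).$$

Each event on the right is a linear subspace of $\mathbb F_2^n$, and a character averages to $0$ or $1$ over a subspace. Expanding (5) shows that each event is at least as likely under $X$ as under $U$.

Finally, take quads, $j=1$, and one of the $n/8$ positions $i$ that index a character in (5). The probability rises from $1/16$ to at least $(1+\delta)/16$. Since $w_1=3\log3-4$, the lemma follows. ∎

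Substituting Lemmas 5–7 into (7), with $\lambda\delta=\Theta(\alpha^{3/2})$, proves Theorem 1(b).

## VI. Capacity Approximations for Markov and Independent Insertions

### A. Markov insertions

*Proof of Theorem 2.* Constants in this proof may depend on $\rho$. Bursts, meaning maximal runs of ones in $\mathbb A$, start at rate $\nu=(1-\rho)\alpha$. Directly,
$$H(\mathbb A)=\nu\log(e/\nu)+\alpha h(\rho)+O(\alpha^2).$$
By Theorem 1(a), it remains to evaluate $\Phi(\mathbb A)$.

Divide the input into blocks of length $m=\lceil\alpha^{-1/2}\rceil$. Reveal $T_i$ at each block start and $A_i$ at each block end. By Lemma 2 with $X=U$, this costs $O(\alpha^{3/2}\Lambda^2)$ per bit. The blocks are now conditionally independent. Within a block, conditioning on the two boundary states changes the entropy by at most $2h(\alpha)$. Hence
$$\Phi(\mathbb A)=\Phi_m/m+O(\alpha^{3/2}\Lambda^2).$$

Call a pattern of length $m$ *simple* if it has at most one burst and $A_1=A_m=0$. The expected number of bursts in nonsimple patterns is $O(\alpha+\alpha^2m^2)=O(\alpha)$. Revealing the pattern whenever it is nonsimple, by listing burst endpoints, therefore costs $O(\alpha\Lambda)$.

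All simple patterns with a burst of length $k$ have the same probability, namely $\nu(1-\rho)\rho^{k-1}(1-O(\alpha m))$. The output length reveals $k$, so the posterior is uniform on the compatible placements of the burst.

A shift by $s$ imposes at least $|s|$ independent equations on the uniform output. It is thus compatible with probability at most $2^{-|s|}$. This gives $\kappa_k\le\log3$. It also shows that a burst at distance $j$ from the nearer end has expected ambiguity $\kappa_k-O(2^{-j})$. Summing over placements gives $m\kappa_k+O(k)$, and so
$$\Phi_m=m\nu(1-\rho)\sum_{k\ge1}\rho^{k-1}\kappa_k+O(\alpha\Lambda).\qquad∎$$

### B. Calculation of $H(A|X,Y)$ for independent insertions

From now on, $\mathbb A$ is i.i.d. Bernoulli$(\alpha)$. Given the input and output, all compatible patterns are equally likely. For a fixed word $x$, put $\psi(x)=H(A_1|Y(x))$. As in [8], we work one position at a time. The chain rule gives
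$$H(A|X,Y)=\sum_i\mathbb E\,\psi(X_i^n).\tag{8}$$

Let $\pi$ be the uniform law on $\{0,1\}^\ell$, and write $Pf$ for the mean of $f$ under a law $P$. Let $\mathcal B\subseteq\{0,1\}^\ell$ be the set of words containing a constant or alternating subword of length $\ell/12$. Then $\pi(\mathcal B)\le4\ell\alpha^2$.

**Lemma 8.** *If $x$ has the prefix $w\in\{0,1\}^\ell$, then*
$$0\le\psi(x)-\psi(w)\le h(\alpha)\mathbf 1_{\mathcal B}(w)+O(\alpha^3\ell^4),$$
$$\psi(w)=\alpha f(w)+\alpha^2g(w)+O(\alpha^3\ell^3).$$
*Here $|f|\le\ell$, $|g|\le\ell^2$, and $f(w)=\frac12[u(r+1)-u(r)]$, where $r$ is the length of the first run of $w_2^\ell$.*

*Proof.* Let $\sigma=A_1+\dots+A_\ell$. Then $\psi(x)-\psi(w)=I(A_1;\sigma|Y)\in[0,h(\alpha)]$. Since $\Pr(\sigma>2)\le(\alpha\ell)^3$, the first claim follows once we show the following: for $w\notin\mathcal B$, the variables $A_1$ and $\sigma$ are independent given $Y$ and $\{\sigma\le2\}$.

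Take one compatible pattern with $\sigma\le2$. Its drift $T_i-i$ has a constant value $v$ on an interval of at least $\ell/3$ positions in $[1,\ell]$. Let $m$ be a midpoint of that interval.

Suppose another such pattern has a different drift at $m$. By monotonicity, its drift differs from $v$ on one whole half of the interval. It therefore has a constant value $v'\ne v$ on at least $\ell/12$ consecutive positions there. On these positions $w$ has period $|v-v'|\le2$, contrary to $w\notin\mathcal B$.

So all compatible patterns with $\sigma\le2$ have drift $v$ at $m$. They form a product set in $(A_1^{m-1},A_m^{|x|})$, which gives the independence.

For the second claim, write
$$\psi(w)=\sum_k\tbinom\ell k\alpha^k(1-\alpha)^{\ell-k}H(A_1|Y(w),\sigma=k).$$
The conditional entropies lie in $[0,1]$ and do not depend on $\alpha$. Take $f$ and $g$ to be the coefficients of $\alpha$ and $\alpha^2$.

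For $k=1$, the only output that leaves $A_1$ uncertain is the one extending the first run of $w_2^\ell$. It has conditional probability $(r+1)/(2\ell)$ and leaves entropy $h(1/(r+1))$. This gives the formula for $f$. ∎

**Lemma 9.** $R(\mathbb A)=1-h(\alpha)+\kappa\alpha+\phi\alpha^2+O(\alpha^3\ell^4)$.

*Proof.* By (8) and Lemma 8, $\Phi(\mathbb A)=\alpha\,\pi f+\alpha^2\pi g+O(\alpha^3\ell^4)$. By (8) again, $\pi f$ and $\pi g$ are the coefficients of $\alpha$ and $\alpha^2$ in $\Phi_\ell-\Phi_{\ell-1}$.

Patterns with $k$ insertions correspond to sets of $k$ pairwise nonadjacent positions among the last $n+k-1$ output bits, which form a uniform word $y$. Put two such sets in the same class if deleting them gives the same word. Then
$$\Phi_n=\sum_k\alpha^k(1-\alpha)^{n-k}\Sigma_k(n),\qquad\Sigma_k(n)=\mathbb E\sum_{\text{classes}}u(\text{class size}).$$
The first two coefficients of $\Phi_n$ are $\Sigma_1(n)$ and $\Sigma_2(n)-(n-1)\Sigma_1(n)$.

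The expected number of occurrences of consecutive runs with lengths $r_1,\dots,r_j$ is affine in $|y|$ once $|y|>\sum r_i$. Its slope is $2^{-1-\sum r_i}$. The run sums below are therefore affine in $n$, up to errors $O(n^{O(1)}2^{-n})$ that are negligible at $n=\ell-1,\ell$.

For $k=1$, the classes are the runs. So $\Sigma_1$ has slope $\kappa$.

For $k=2$, compare the pairs $s<t$ and $s'<t'$, where $s\le s'$.

- If $s'<t$, they are equivalent exactly when $s,s'$ share a run and $t,t'$ share a run.
- If $s'\ge t$, they are equivalent exactly when $y_s^{t-1}$ is constant, $y_{t-1}^{s'+1}$ has period two, and $y_{s'+1}^{t'}$ is constant.

Thus one run of length $r$ gives a class of size $\binom{r-1}2$. Two runs of lengths $r,s$ give size $rs$, or $rs-1$ if they are adjacent. The only further identification occurs when runs of lengths $a,b\ge2$ are separated by one or more runs of length one. In that case two classes of sizes $a-1$ and $b-1$ merge.

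The sum of $u(rs)$ over pairs of distinct runs is $\sum_{\rm runs}(n+1-r)u(r)$. Also $(n+1)\Sigma_1(n+1)-(n-1)\Sigma_1(n)$ has slope $3\kappa$. So the second coefficient has slope
$$3\kappa+\sum_r2^{-r-1}\Big[u\big(\tbinom{r-1}2\big)-ru(r)\Big]-\sum_{r,s}2^{-r-s-1}[u(rs)-u(rs-1)]$$
$$+\sum_{a,b\ge2}2^{-a-b-1}[u(a+b-2)-u(a-1)-u(b-1)].$$
The last sum equals $\frac14\sum_r2^{-r-1}(r-3)u(r)$, and the total is $\phi$. ∎

Now let $\mathbb X$ be stationary and ergodic with $\ell$-bit marginal $P$. By (3), (8) and Lemma 8, for some $\theta\in[0,1]$,
$$I(\mathbb X)-R=\alpha(P-\pi)f+\alpha^2(P-\pi)g+\theta h(\alpha)P(\mathcal B)-\frac Dn+O(\alpha^3\ell^4)+o(1).\tag{9}$$

### C. Achievability

Following Kanoria and Montanari [7], we tilt the run-length law.

**Lemma 10.** *For $0\le t\le2\alpha$ there is a number $p(t)\ge0$, with $p(t)=\Gamma t^2+O(\alpha^3)$, such that every stationary binary process $\mathbb Z$ with $\ell$-bit marginal $Q$ satisfies*
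$$t(Q-\pi)f-(1-H(\mathbb Z))\le p(t).$$
*Equality holds for a stationary ergodic process $\mathbb X^t$.*

*Proof.* Let $F_l$ be the sum of $f$ over the $l$ windows whose second bit lies in a given run of length $l$. Then $F_l=\frac12u(l+1)$ for $l<\ell$, and $F_l$ is affine in $l$ afterwards. Put $e_l=F_l-l\,\pi f$. We have $\sum_l2^{-l}e_l=0$, $e_l=O(l^2)$ and $t|e_l|\le l/10$.

Define $p=p(t)$ by requiring that $q_l=2^{-l+te_l-pl}$ sum to one. Jensen's inequality gives $p\ge0$. Taylor expansion, with $\sum l2^{-l}=2$, gives
$$p=\tfrac{\ln2}4t^2\sum_l2^{-l}e_l^2+O(t^3)=\Gamma t^2+O(\alpha^3).$$

Let $\mathbb X^t$ be the stationary process with i.i.d. run lengths of law $q$. The tail of $q$ is exactly geometric, so incomplete end runs affect probabilities only by bounded factors. Uniformly in $z\in\{0,1\}^n$,
$$-\log\Pr\nolimits_{\mathbb X^t}(z)=n(1+p)-t\sum_i\big(f(z_i^{i+\ell-1})-\pi f\big)+o(n).$$
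The entropy of $\mathbb Z$ is at most the mean of this expression, with equality for $\mathbb Z=\mathbb X^t$. ∎

**Lemma 11 (Achievability).** $I(\mathbb X^\alpha)\ge R+\Gamma\alpha^2-O(\alpha^3\ell^4)$.

*Proof.* Put $d=1-H(\mathbb X^\alpha)$, and let $P$ be its $\ell$-bit marginal. The relative entropy of $P$ from $\pi$ is at most $\ell d$. Pinsker's inequality gives $\|P-\pi\|_1=O(\sqrt{\ell d})$.

The equality in Lemma 10 gives $d\le\alpha\ell\|P-\pi\|_1$. Together these imply $\|P-\pi\|_1=O(\alpha\ell^2)$, so the $g$ term in (9) is $O(\alpha^3\ell^4)$. By (1), $D/n\le d+o(1)$. Hence (9) is at least $p(\alpha)-O(\alpha^3\ell^4)$. ∎

### D. Converse

**Lemma 12 (Converse).** *Every stationary ergodic $\mathbb X$ has $I(\mathbb X)\le R+\Gamma\alpha^2+O(\alpha^3\ell^4)$.*

*Proof.* Let $\mu_0$ be the law of the output of $X_1^\infty$, and let $\mu_1$ be the law of that output preceded by a fair bit. The shift maps $\mu_0$ to $(1-\alpha)\mu_0+\alpha\mu_1$, and $\mu_1$ to $\mu_0$. So $(\mu_0+\alpha\mu_1)/(1+\alpha)$ is the law of a stationary process $\mathbb Y$.

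Put $d=1-H(\mathbb Y)$, and let $Q$ be its $\ell$-bit marginal. Then
$$D\ge n-H(Y_1^n)=nd-o(n).$$

We have $Q=PW$ for a Markov kernel $W$ with $\pi W=\pi$ and $W(w,w)\ge1-\alpha\ell$. Consequently
$$\|Q-P\|_1\le2\alpha\ell\|P-\pi\|_1,\qquad P\le2Q .$$
The relative entropy of $Q$ from $\pi$ is at most $\ell d$. Pinsker's inequality and the variational formula for relative entropy now give
$$\|P-\pi\|_1=O(\sqrt{\ell d}),\qquad Q(\mathcal B)\le\ell d+\log(1+\pi(\mathcal B)).$$

Substitute these into (9), and use $2\alpha^2\ell^2\sqrt{\ell d}\le\alpha\ell^2d+\alpha^3\ell^3$. For some $\varepsilon=O(\alpha\ell^2)$ we obtain
$$I(\mathbb X)-R\le\alpha(Q-\pi)f-(1-\varepsilon)d+O(\alpha^3\ell^4).$$
Lemma 10, applied to $\mathbb Y$ with $t=\alpha/(1-\varepsilon)$, completes the proof. ∎

Theorem 3 follows from Lemmas 9, 11 and 12, because
$$-h(\alpha)=\alpha\log\alpha-\alpha\log e+\tfrac12\alpha^2\log e+O(\alpha^3).$$

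## VII. Conclusions

For rare insertions of fair bits, with a stationary pattern independent of the input, the capacity loss equals the entropy rate of the pattern up to $O(\alpha)$. The largest possible benefit of optimizing the input is $\alpha^{3/2+o(1)}$ over this class, while it is asymptotic to $\Gamma\alpha^2$ for independent insertions. Our worst-case bounds differ by a factor $\log^{5/2}(1/\alpha)$, and the correct logarithmic factor remains open. Our extremal example has memory of order $\alpha^{-2}$, and we do not know how much memory the exponent $3/2$ requires.

## References

[1] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Problemy Peredachi Informatsii*, vol. 3, no. 4, 1967.

[2] R. Morozov and T. M. Duman, "Channels with Markov synchronization errors: Information stability and capacity bounds," arXiv:2401.16063.

[3] R. Venkataramanan, S. Tatikonda, and K. Ramchandran, "Achievable rates for channels with deletions and insertions," arXiv:1102.5112.

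[4] D. Fertonani, T. M. Duman, and M. F. Erden, "Bounds on the capacity of channels with insertions, deletions and substitutions," *IEEE Trans. Commun.*, vol. 59, no. 1, 2011.

[5] M. Cheraghchi and J. Ribeiro, "An overview of capacity results for synchronization channels," arXiv:1910.07199.

[6] A. Kalai, M. Mitzenmacher, and M. Sudan, "Tight asymptotic bounds for the deletion channel with small deletion probabilities," in *Proc. IEEE ISIT*, 2010.

[7] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[8] N. Ma, K. Ramchandran, and D. Tse, "Efficient file synchronization: A distributed source coding approach," arXiv:1102.3669.

[9] B. Tegin and T. M. Duman, "On the capacity of insertion channels for small insertion probabilities," arXiv preprint, Apr. 2025.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

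[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[12] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Commun. Math. Phys.*, vol. 123, 1989.
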